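# Differentiable Particle Filters Overshoot the Likelihood: Exact Limits via the Convex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentiable particle filter of Corenflos et al. (2021) is trained by maximizing its expected log-likelihood estimate. This objective is used as an evidence lower bound (ELBO), although the likelihood estimate is biased. We compute the limit of its supremum over proposals as the number of particles $N$ grows. The limit is the value of a Bayesian persuasion problem and does not depend on the regularization $\epsilon$, even if $\epsilon$ is as small as $e^{-N}$. On $\mathbb R^d$ it strictly exceeds the log-likelihood whenever the likelihood of future observations depends on the current state. Under mild conditions, every deterministic resampling scheme that treats particles symmetrically and continuously also overshoots. For proposals with density at most $M$ we bound the excess per observation, with a sharp leading term $M\epsilon$. Finally, we show that transporting from a fixed point set restores the lower bound asymptotically, uniformly over all proposals.

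## 1 Introduction

We first recall state-space models and the Differentiable Particle Filter (DPF) of Corenflos et al. (2021). We then describe a question their work leaves open, namely whether the DPF training objective is a lower bound on the log-likelihood, and summarize our answer.

### 1.1 State-Space Models

Consider a latent Markov chain on a closed convex set $\mathcal X\subseteq\mathbb R^d$, with initial density $\mu$, transition density $f(x'|x)$ and observation density $g(y|x)$. The model and the data $y_{1:T}$ are fixed. Write $g_t=g(y_t|\cdot)$, $f_1(\cdot|x)=\mu$, and $f_t=f$ for $t\ge2$.

For a probability measure $\nu$, let $\nu(\psi)=\int\psi\,d\nu$ and $\nu f_t=\int f_t(\cdot|x)\nu(dx)$. One filtering step is described by

$$
\mathsf Z_t(\nu)=\nu f_t(g_t),\qquad \mathsf B_t(\nu)(\psi)=\frac{\nu f_t(g_t\psi)}{\mathsf Z_t(\nu)}.
$$

The filters are $\beta^{(t)}=\mathsf B_t(\beta^{(t-1)})$ and the log-likelihood is $\ell=\sum_{t=1}^T\log\mathsf Z_t(\beta^{(t-1)})$. By convention all measures at time $0$ equal $\delta_0$. We also use the backward functions $h_t(x)=p(y_{t+1:T}|X_t=x)$, with $h_T=1$.

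### 1.2 Differentiable Particle Filtering

Let $\mathcal Q$ be the set of sequences $q=(q_1,\dots,q_T)$ of strictly positive transition densities on $\mathcal X$. At time $t$, the DPF draws $X_t^i\sim q_t(\cdot|\tilde X_{t-1}^i)$ independently for $i\le N$ and computes

$$
\omega_t^i=\frac{g_t(X_t^i)f_t(X_t^i|\tilde X_{t-1}^i)}{q_t(X_t^i|\tilde X_{t-1}^i)},\qquad
\hat p_t=\frac1N\sum_i\omega_t^i,\qquad w_t^i=\frac{\omega_t^i}{N\hat p_t}.
$$

It then transports the *source* $\alpha_N^{(t)}=\frac1N\sum_i\delta_{X_t^i}$ to the *target* $\beta_N^{(t)}=\sum_iw_t^i\delta_{X_t^i}$. Let $(p_{ij})$ minimize $\sum_{i,j}p_{ij}(|X_t^i-X_t^j|^2+\epsilon\log p_{ij})$ among nonnegative matrices with row sums $1/N$ and column sums $w_t^j$. The Differentiable Ensemble Transform (DET) returns

$$
\tilde X_t^i=N\sum_jp_{ij}X_t^j,\qquad \tilde\beta_N^{(t)}=\frac1N\sum_i\delta_{\tilde X_t^i}.\tag{1}
$$

With $\hat Z_t=\prod_{s\le t}\hat p_s$, the training objective is

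$$
\ell_N^{\mathrm{ELBO}}(q)=\mathbb E[\log\hat Z_T].
$$

Unbiased resampling would give $\ell_N^{\mathrm{ELBO}}(q)\le\ell$ for all $q$, which is why one maximizes over $q$. We call $\sup_q\ell_N^{\mathrm{ELBO}}(q)-\ell$ the *overshoot*.

The class $\mathcal Q$ describes an unrestricted family $q_\phi(x_t|x_{t-1},y_t)$ fitted to a sequence of distinct observations. It also describes inference networks that read the whole sequence.

### 1.3 Related Work and Contributions

Particle ELBOs are due to Maddison et al. (2017), Le et al. (2018) and Naesseth et al. (2018). The unregularized transform was proposed by Reich (2013), and its loss of variance motivated the corrections of Acevedo et al. (2017).

Corenflos et al. (2021, Section 4.3) prove consistency of a bootstrap DPF when $\epsilon=o(1/\log N)$. They point out that their objective need not be a lower bound, and retain the name ELBO on experimental grounds. Chen & Li (2024) extend consistency to other fixed proposals. Cumlin & Chatterjee (2026) likewise note that their relaxed objective is only a surrogate. Andersson & Zhao (2026) prove consistency of a diffusion-based scheme, and Finke et al. (2026) analyse the bias of another deterministic scheme. We know of no published evaluation of the supremum over proposals.

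Several of our ideas come from elsewhere. Optimizing over distributions of conditional means is Bayesian persuasion (Gentzkow & Kamenica, 2016; Dworczak & Martini, 2019). Martingale couplings of exponential form are studied by Nutz & Wiesel (2024), and Backhoff et al. (2026) relate them to entropic transport from a base measure. Our Lemma B.2 is an elementary approximate version of that relation. The inability of equivariant maps to separate equal inputs is known in set prediction (Zhang et al., 2022). Regularized transport against a fixed point set is used for sorting by Cuturi et al. (2019).

Our contributions are as follows.

- We find the exact limit of $\sup_q\ell_N^{\mathrm{ELBO}}(q)$ for a general model and characterize when it equals $\ell$.
- We prove a lower bound on the overshoot of symmetric resampling schemes, whether or not they use optimal transport.
- We bound the overshoot for proposals of bounded density. An example matches the bound for fixed $N$ and every horizon.
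- We show that a small change to the DET makes the overshoot vanish uniformly over $\mathcal Q$.

All proofs are in the appendices.

## 2 Resampling as Pooling

### 2.1 The Convex Order and Pooled Filters

Write $\nu\preceq\beta$ if there are random vectors $U\sim\nu$ and $V\sim\beta$ with $\mathbb E[V|U]=U$. This is the convex order. Informally, $\nu$ arises by pooling portions of $\beta$ at their means.

A *pooling strategy* is a sequence $\nu=(\nu_1,\dots,\nu_{T-1})$ such that

$$
\nu_t\preceq\beta_t,\qquad\text{where }\beta_t=\mathsf B_t(\nu_{t-1}).
$$

Define its value, and the optimal value, by

$$
J(\nu)=\sum_{t=1}^T\log\mathsf Z_t(\nu_{t-1}),\qquad \ell^\star=\sup_\nu J(\nu).
$$

The strategy $\nu_t=\beta_t$ has value $\ell$, so $\ell\le\ell^\star\le\sum_t\log\sup g_t$. The identity $\mathsf Z_t(\nu_{t-1})\beta_t(h_t)=\nu_{t-1}(h_{t-1})$, with $h_0=e^\ell$, gives

$$
J(\nu)=\ell+\sum_{t=1}^{T-1}\log\frac{\nu_t(h_t)}{\beta_t(h_t)}.\tag{2}
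$$

For $T=2$, finding $\ell^\star$ is the persuasion problem with prior $\beta^{(1)}$ and payoff $h_1$.

### 2.2 The Proposal as a Control

The *Gibbs coupling* of two probability measures $\rho,\beta$ on $\mathbb R^d$ is their unique coupling of the form

$$
\pi(d\xi,dx)=u(\xi)v(x)e^{\langle\xi,x\rangle}\rho(d\xi)\beta(dx),\qquad u,v>0.
$$

Let $\mathsf G(\rho,\beta)$ be the law of $\mathbb E[V|\Xi]$ when $(\Xi,V)\sim\pi$, so that $\mathsf G(\rho,\beta)\preceq\beta$. The optimal matrix in (1) is a row and column scaling of $(e^{-|X_t^i-X_t^j|^2/\epsilon})$. Therefore

$$
\tilde\beta_N^{(t)}=\mathsf G\big(\rho_N^{(t)},\beta_N^{(t)}\big),\qquad \rho_N^{(t)}=\frac1N\sum_i\delta_{2X_t^i/\epsilon}.\tag{3}
$$

As $N$ grows, importance weighting removes the influence of the proposal on the second argument of $\mathsf G$. Nothing removes its influence on the first. A proposal can spend a small fraction of the particles on representing the filter and use the rest to choose $\rho_N^{(t)}$. Reducing $\epsilon$ only changes the scale at which those particles must be placed.

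## 3 Theoretical Analysis

We use two assumptions, stated in Appendix A. Assumption A.1 asks for bounded, positive, continuous densities with mild tail conditions. It covers linear Gaussian models with nondegenerate noise, and all models with positive continuous densities on a compact convex set. Assumption A.2 adds compactness and smoothness and is needed only for rates.

### 3.1 Limit of the Optimized Objective

**Proposition 3.1.** *Let Assumption A.1 hold.*

*(i) For every $N$, $\epsilon$ and $q\in\mathcal Q$, we have $\ell_N^{\mathrm{ELBO}}(q)\le\ell^\star$. This remains true if $(p_{ij})$ in (1) is any nonnegative matrix with the same row and column sums.*

*(ii) Let $\epsilon=\epsilon_N\ge e^{-N}$. Suppose either that $\epsilon_N\to0$, or that $(\epsilon_N)$ is bounded and $\mathcal X=\mathbb R^d$. Then*

$$
\lim_{N\to\infty}\ \sup_{q\in\mathcal Q}\ell_N^{\mathrm{ELBO}}(q)=\ell^\star.
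$$

*Moreover, for each $\delta>0$ there are $\eta>0$ and $C<\infty$ such that, for all large $N$, the value $\ell^\star-\delta$ is exceeded by proposals with $\eta f_t\le q_t\le C\epsilon_N^{-d}$.*

Thus the DET has, in the limit, the largest overshoot of any transform of the form (1). This does not rely on heavy-tailed weights, since $q_t\ge\eta f_t$ bounds them uniformly in $N$. For fixed $\epsilon$ on $\mathbb R^d$, the limit is the same under the cost rescaling recommended by Corenflos et al.; see Appendix B.3.

**Proposition 3.2.** *Under Assumption A.1, $\ell^\star=\ell$ if and only if $h_1,\dots,h_{T-1}$ are all convex on $\mathcal X$. If $\mathcal X=\mathbb R^d$, this holds if and only if they are all constant.*

In particular, the consistency theorem of Corenflos et al. cannot be made uniform over proposals by taking $\epsilon_N$ smaller, anywhere down to $e^{-N}$.

The overshoot is easily missed in experiments with a fixed proposal. Suppose each $q_t$ is a prescribed function of $y_{1:t}$. Given the earlier particles, the mean of $\hat p_t$ is a probability density in $y_t$. Integrating out $y_T,\dots,y_1$ in turn shows that $\mathbb E[\hat Z_T]$ is a probability density in $y_{1:T}$. By Jensen's inequality, $\ell_N^{\mathrm{ELBO}}-\ell$ then has nonpositive mean when the data follow the model. This argument fails once the proposal is fitted to the sequence or looks ahead.

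### 3.2 A Lower Bound for Symmetric Resampling Schemes

Corenflos et al. suggest other regularizers, second-order corrections and point cloud optimization as alternatives to the DET. We now give an obstruction that does not involve optimal transport.

Let $\mathcal X$ be compact. For each $N$, consider a measurable deterministic map from $(X^i,w^i)_{i\le N}$ to equally weighted points $(\tilde X^i)_{i\le N}$ in $\mathbb R^d$. Outputs are projected onto $\mathcal X$ before being propagated. Call the scheme *symmetric* if there are $B,\gamma>0$ such that the following hold.

- **(S1)** The difference between the means of $\tilde\beta_N$ and $\beta_N$ tends to zero uniformly over inputs, and $\tilde\beta_N(|x|^2)\le B$.
- **(S2)** For all inputs and all $i,j$,
$$|\tilde X^i-\tilde X^j|\le Be^N\big(|X^i-X^j|+|w^i-w^j|\big)^\gamma.$$
- **(S3)** If $\alpha_N\to\alpha$ and $\beta_N\to\beta$ weakly, where $\alpha,\beta$ have positive continuous densities on $\mathcal X$, then $\tilde\beta_N\to\beta$ weakly.

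Conditions (S1) and (S3) are basic accuracy requirements. Condition (S2) holds for any map that commutes with relabelling and is Hölder continuous with constant $O(e^N)$, as one sees by exchanging labels $i$ and $j$. The DET with $e^{-N}\le\epsilon_N\to0$ satisfies all three; see Appendix E.

Let $\ell^\circ$ be the largest value of $J$ over the $2^{T-1}$ strategies in which each $\nu_t$ is either $\beta_t$ or the point mass at the mean of $\beta_t$.

**Proposition 3.3.** *Let Assumption A.1 hold with $\mathcal X$ compact. For every symmetric scheme,*

$$
\liminf_{N\to\infty}\ \sup_{q\in\mathcal Q}\ell_N^{\mathrm{ELBO}}(q)\ \ge\ \ell^\circ\ \ge\ \ell.
$$

*The last inequality is strict if $p(y_{t+1:T}|X_t=m_t)>p(y_{t+1:T}|y_{1:t})$ for some $t<T$, where $m_t$ is the mean of $\beta^{(t)}$.*

Both sides of this condition are probability densities in $y_{t+1:T}$. It therefore holds on a set of continuations of positive probability, unless replacing the filter by its mean leaves the predictive law unchanged.

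### 3.3 Quantitative Bounds on the Overshoot

There are two ways to control the overshoot. The first restricts the proposal. Let $\mathcal Q_M$ contain those $q\in\mathcal Q$ with $q_t\le M$ for all $t$.

**Proposition 3.4.** *Under Assumption A.2, for $N\ge2$, $\epsilon\le1$ and $M\ge\Delta^{-1}$, the DPF satisfies*

$$
\sup_{q\in\mathcal Q_M}\ell_N^{\mathrm{ELBO}}(q)\le\ell+CT\min\Big\{1,\ M\epsilon+\Big(\frac{M^{d-1}\log N}{N}\Big)^{1/d}\Big\},
$$

*where $C$ depends only on $\mathcal X$ and the constants $\Delta,H$ of that assumption.*

Section 4.3 shows that the term $M\epsilon$ is sharp. For $d=1$ and $e^{-N}\le\epsilon_N\to0$, Propositions 3.1 and 3.4 locate the threshold for every such model. The limiting overshoot is at most zero if $M_N\epsilon_N\to0$, and equals $\ell^\star-\ell$ if $M_N\epsilon_N\to\infty$.

The second way gives up (S2). Fix points $z^1,\dots,z^N\in\mathcal X$ at mutual distance at least $c_0N^{-1/d}$. The *anchored DET* uses (1) with the cost $|z^i-X_t^j|^2$. It is computed and differentiated exactly as the DET is, but the proposal no longer controls the source.

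**Proposition 3.5.** *Under Assumption A.2, for $\epsilon\le1$, the anchored DET satisfies*

$$
\sup_{q\in\mathcal Q}\ell_N^{\mathrm{ELBO}}(q)\le\ell+CT\big(\epsilon+N^{-1/d}\big),
$$

*where $C$ depends only on $\mathcal X,\Delta,H,c_0$. If $\epsilon_N\to0$, the supremum converges to $\ell$.*

## 4 Examples

### 4.1 Linear Gaussian Model

Let $X_1\sim\mathcal N(0,\sigma^2)$, $X_{t+1}|X_t\sim\mathcal N(\theta X_t,\sigma^2)$ and $Y_t|X_t\sim\mathcal N(X_t,\tau^2)$, with $\theta\ne0$ and $T\ge2$. The function $h_{T-1}$ is not constant, so $\ell^\star>\ell$ for every data sequence.

For $y_{1:T}=0$, pooling everything at the origin is feasible and maximizes each factor $\mathsf Z_t$. Hence

$$
\ell^\star-\ell=\frac12\sum_{t=2}^T\log\Big(1+\frac{\theta^2v_{t-1}}{\sigma^2+\tau^2}\Big),
$$

where $v_t\ge\sigma^2\tau^2/(\sigma^2+\tau^2)$ is the Kalman filter variance. The gap grows linearly in $T$.

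### 4.2 A Model That Appears to Predict Every Sequence

The gap per observation can be arbitrarily large. Take observations in $\{1,\dots,K\}$, states $(a,b)\in[-1,1]^2$, a uniform $\mu$, and $\delta\in(0,1)$. Choose positive continuous probability vectors $c(b)$ and $g(\cdot|a)$, and positive continuous densities $u_k$ on $[-1,1]$, such that

$$
c_k\big(\pm\tfrac{k}{2K}\big)\ge1-\delta,\qquad\int g(k|a)u_k(a)\,da\ge1-\delta.
$$

Set $f(a',b'|a,b)=\frac12\sum_kc_k(b)u_k(a')$.

Whatever the strategy, $b$ is uniform and independent of $a$ under $\beta_t$. By conditioning on $a$ and on a noisy sign of $b$, we can pool $b$ to the two points $\pm y_{t+1}/(2K)$. This gives, for *every* sequence,

$$
\ell^\star\ge\log p(y_1)+2(T-1)\log(1-\delta).
$$

By contrast, the average of $\ell$ over all $K^T$ sequences is at most $-T\log K$.

### 4.3 Fair Coin Flips

Our last example keeps $N$ fixed. Let $\mathcal X=[-1,1]$, $y_t\in\{-1,1\}$, $a(x)=x^2-\frac13$ and $b(x)=x-x^3$. Set

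$$
\mu=\tfrac12,\qquad f(x'|x)=\tfrac12\{1+a(x)b(x')\},\qquad g(y|x)=\tfrac12\{1+yb(x)\}.\tag{4}
$$

This model satisfies all four assumptions of the consistency theorem of Corenflos et al. Its observations are independent fair signs, so $\ell=-T\log2$. Both facts are checked in Appendix F.

**Proposition 4.1.** *There are absolute constants $c,C,C_0>0$ with the following property. Let $\lambda=\min\{1,M\epsilon\}$, and suppose $M\ge C_0$, $e^{-N}\le\epsilon\le1/C_0$ and $N\ge C_0\lambda^{-2}$. For every $T$, if at least $T/3$ of $y_2,\dots,y_T$ equal $-1$, then the DPF for model (4) satisfies*

$$
c\,T\lambda\ \le\ \sup_{q\in\mathcal Q_M}\ell_N^{\mathrm{ELBO}}(q)-\ell\ \le\ C\,T\lambda.
$$

*The lower bound is achieved with importance weights at most $2$, by proposals $q_t$ that depend on the data only through $y_{t+1}$.*

The condition on the data has probability tending to one as $T\to\infty$. The proposal follows a fixed rule, so the overshoot also appears on held-out sequences.

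## 5 Discussion

For a standard particle filter, enlarging the proposal family can only tighten a lower bound. For the DPF, a sufficiently rich family takes the objective past $\ell$ to $\ell^\star$. Neither more particles nor weaker regularization prevents this, and other symmetric schemes overshoot too. Our bounds suggest choosing $\epsilon$ relative to the peak density of the proposal, or anchoring the source.

These results concern the supremum of the objective. We have not shown that gradient ascent in a particular parametric family reaches it. Proposition 3.1(ii) does not cover $\epsilon=0$. We also do not know whether $\ell^\circ$ is the best bound for symmetric schemes, or whether the dependence on $N$ in Propositions 3.4 and 3.5 is optimal.

## A Notation and Assumptions

The constants $c,C>0$ may change from line to line. We write $\nu_n\Rightarrow\nu$ for weak convergence with uniformly bounded second moments.

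**Assumption A.1.** The closed convex set $\mathcal X$ contains $0$ in its interior. The functions $f_t(x'|x)$ and $g_t(x')$ are continuous, bounded above, and bounded below by $\exp\{-C(1+|x|+|x'|)^C\}$. For every $p\ge1$,

$$
\int|x'|^pf_t(x'|x)\,dx'\le C_p(1+|x|^p).\tag{5}
$$

**Assumption A.2.** Assumption A.1 holds, $\mathcal X$ is compact, and $f_t,g_t$ take values in $[\Delta,\Delta^{-1}]$. Each map $x\mapsto f(x'|x)$ is $C^2$, with Hessian of operator norm at most $H$.

By Scheffé's lemma, $x\mapsto\int\psi(x')f_t(x'|x)\,dx'$ is continuous for bounded $\psi$. Hence each $h_t$ is bounded and continuous, and $\mathsf Z_t,\mathsf B_t$ are weakly continuous. By (5), $\mathsf B_t$ is also continuous for $\Rightarrow$.

Let $\mathcal F_t$ be generated by the particles up to time $t$. The importance sampling identity reads

$$
\mathbb E\big[\hat p_t\,\beta_N^{(t)}(\psi)\,\big|\,\mathcal F_{t-1}\big]=\tilde\beta_N^{(t-1)}f_t(g_t\psi).\tag{6}
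$$

Besides standard inequalities, we use two published results.

**(F1)** Any two probability measures on $\mathbb R^d$ have a unique Gibbs coupling, and it depends weakly continuously on the pair. No moment condition is needed. This is Theorems 1.3 and 1.4 of Ghosal et al. (2022), with cost $|\xi-x|^2/2$ and regularization $1$. Their cyclical invariance is equivalent to the factorization in Section 2.2.

**(F2)** Suppose $S\subset\mathbb R^d\times\mathbb R^d$ is monotone, meaning that $\langle\xi-\xi',z-z'\rangle\ge0$ for all $(\xi,z),(\xi',z')\in S$. Then for Lebesgue-almost every $\xi$ there is at most one $z$ with $(\xi,z)\in S$ (Alberti & Ambrosio, 1999).

## B Auxiliary Results and Proof of Proposition 3.1

### B.1 Auxiliary Results

**Lemma B.1.** *Suppose $\rho_n\to\rho$ weakly, $\rho$ has a density, and $\beta_n\Rightarrow\beta$. Then $\mathsf G(\rho_n,\beta_n)\Rightarrow\mathsf G(\rho,\beta)$.*

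*Proof.* Let $\pi_n,\pi$ be the Gibbs couplings, so that $\pi_n\to\pi$ by (F1). Let $m_n(\xi)$ be the conditional mean under $\pi_n$, and put $\Lambda_n(\xi)=\log\int e^{\langle\xi,x\rangle}v_n(x)\beta_n(dx)$. Both are finite on a set of full $\rho_n$-measure. On that set, Jensen's inequality gives

$$
\Lambda_n(\xi')-\Lambda_n(\xi)\ge\langle\xi'-\xi,m_n(\xi)\rangle.
$$

Adding the same inequality with $\xi,\xi'$ exchanged shows that the graph of $m_n$ is monotone there.

Let $\Gamma_n$ be the law of $(\xi,m_n(\xi))$ under $\rho_n$. Its second marginal is $\mathsf G(\rho_n,\beta_n)$, whose second moment is at most that of $\beta_n$. So $(\Gamma_n)$ is tight.

Let $\Gamma$ be a subsequential limit. The closed set $\{\langle\xi-\xi',z-z'\rangle\ge0\}$ has full $\Gamma\otimes\Gamma$-measure, so the support of $\Gamma$ is monotone. Since $\rho$ has a density, (F2) shows that $\Gamma$ is concentrated on the graph of a map $m$.

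For bounded continuous $\psi$ we have $\int\psi(\xi)z\,d\Gamma_n=\int\psi(\xi)x\,d\pi_n$. The second moment bounds let us pass to the limit, which gives $\int\psi m\,d\rho=\int\psi(\xi)x\,d\pi$. Hence $m$ is the conditional mean under $\pi$, and this identifies the limit. ∎

**Lemma B.2.** *Let $\beta$ have a finite second moment and let $\nu\preceq\beta$. There are bounded, compactly supported densities $\rho_n$ with $\mathsf G(\rho_n,\beta)\Rightarrow\nu$.*

*Proof.* We make three successive approximations. Every approximating measure lies below $\beta$ in the convex order, so second moments stay bounded and weak approximation suffices.

**Finite labels.** Take $U\sim\nu$ and $V\sim\beta$ with $\mathbb E[V|U]=U$. Condition on increasing finite partitions that generate $\sigma(U)$. By martingale convergence, we may assume that $\nu$ is the law of $\mathbb E[V|A]$, where the label $A$ takes each value $1,\dots,K$ with positive probability.

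**Softmax labels.** For $\vartheta=(a_k,\xi_k)_{k\le K}\in(\mathbb R\times\mathbb R^d)^K$, define

$$
s_k(x)=\frac{e^{a_k+\langle\xi_k,x\rangle}}{\sum_le^{a_l+\langle\xi_l,x\rangle}},\qquad
F(\vartheta)=\mathbb E\Big[\log\sum_le^{a_l+\langle\xi_l,V\rangle}-a_A-\langle\xi_A,V\rangle\Big].
$$

The function $F$ is nonnegative and $C^1$. A minimizer $\vartheta_n$ of $F(\vartheta)+|\vartheta|^2/n$ satisfies $|\vartheta_n|^2\le nF(0)$, so $|\nabla F(\vartheta_n)|=2|\vartheta_n|/n\to0$. The components of $\nabla F$ are

$$
\beta(s_k)-\mathbb P(A=k)\qquad\text{and}\qquad\beta(xs_k)-\mathbb E[V\mathbf 1_{A=k}].
$$

Thus the masses and conditional means of the softmax labels converge to those of $A$. We may therefore assume that $\mathbb P(A=k|V)=s_k(V)$ for some $\vartheta$.

**Smoothing.** Let $\zeta$ be an independent standard Gaussian vector. For $r>0$ put $W=rV+\zeta$ and $\Xi=\xi_A+rW$. The law $\rho$ of $\Xi$ has a bounded density. Given $V=x$, the density of $(A,\Xi)$ at $(k,\xi)$ is

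$$
s_k(x)(2\pi r^2)^{-d/2}e^{-|\xi-\xi_k-r^2x|^2/(2r^2)}=u_k(\xi)\,v(x)\,e^{\langle\xi,x\rangle}
$$

for positive functions $u_k,v$, because the factors $e^{\pm\langle\xi_k,x\rangle}$ cancel. So $(\Xi,V)$ follows the Gibbs coupling of $\rho$ and $\beta$, and $A$ is independent of $V$ given $\Xi$. Consequently

$$
\mathbb E[V|\Xi]=\mathbb E[V|A,W]=\frac{\int x\,s_A(x)e^{-|W-rx|^2/2}\beta(dx)}{\int s_A(x)e^{-|W-rx|^2/2}\beta(dx)}.
$$

As $r\to0$, this converges almost surely to $\mathbb E[V|A]$ by dominated convergence. Finally, Lemma B.1 allows us to condition $\rho$ on a large ball. ∎

We next turn to the particle system. Consider proposals

$$
q_t=\eta f_t+(1-\eta)r_t,\qquad0<\eta\le\tfrac12.\tag{7}
$$

The kernels $r_t$ may depend on $N$. We require that they are bounded by $Ce^{CN}$ and satisfy (5) uniformly in $N$. The weights are then at most $C/\eta$.

Fix $k=T+3$. We use three terms.

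- An event is *likely* if, for every sufficiently small fixed $\eta$, its complement has probability $O(N^{-k})$ as $N\to\infty$. Finite intersections of likely events are likely.
- A random measure *tracks* $\nu$ if, for each weak neighbourhood of $\nu$, it is likely to lie in that neighbourhood.
- A random measure is *tame* if, for each $p$, its $p$th moment is likely to be below some constant independent of $\eta$ and $N$.

**Lemma B.3.** *Let Assumption A.1 hold and use proposals (7).*

*(a) Suppose $\tilde\beta_N^{(t-1)}$ is tame and tracks $\nu_{t-1}$. Then $\beta_N^{(t)}$ is tame and tracks $\mathsf B_t(\nu_{t-1})$. Moreover, $|\hat p_t-\mathsf Z_t(\nu_{t-1})|\le\delta$ is likely for every $\delta>0$.*

*(b) Suppose the hypothesis of (a) holds for all $t\le T$. If $\mathcal X$ is compact or the resampling has the form (1), then*

$$
\lim_{\eta\to0}\limsup_{N\to\infty}\mathbb E\big|\log\hat Z_T-J(\nu)\big|=0.
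$$

*Proof.* (a) Let $|\psi|\le C(1+|x|^p)$. Given $\mathcal F_{t-1}$, the variables $\omega_t^i\psi(X_t^i)$ are independent. The Marcinkiewicz–Zygmund inequality, (5) and (6) give

$$
\mathbb E\Big[\big|\hat p_t\beta_N^{(t)}(\psi)-\tilde\beta_N^{(t-1)}f_t(g_t\psi)\big|^{2k}\,\Big|\,\mathcal F_{t-1}\Big]\le C_\eta N^{-k}\big\{1+\tilde\beta_N^{(t-1)}(|x|^{2kp})\big\}.
$$

By tameness and Markov's inequality, the difference inside is likely to be smaller than any given $\delta$.

For bounded $\psi$, the map $\nu\mapsto\nu f_t(g_t\psi)$ is weakly continuous. Taking $\psi=1$ proves the claim about $\hat p_t$. Taking finitely many bounded continuous $\psi$ and dividing by $\hat p_t$ proves tracking. Taking $\psi=|x|^p$ and using (5) proves tameness.

(b) Let $R_t=\max_i|X_t^i|$ and $R=\max_tR_t$. Under (1) we have $|\tilde X_t^i|\le R_t$, so (5) gives $\mathbb E R_t^p\le C_pN(1+\mathbb ER_{t-1}^p)$. Hence $\mathbb ER^p\le C_pN^T$. This bound is trivial when $\mathcal X$ is compact.

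The bounds on $f_t$, $g_t$ and $r_t$ give $|\log\omega_t^i|\le C_\eta\{N+(1+R)^C\}$. It follows that $\mathbb E(\log\hat Z_T)^2\le C_\eta N^{T+2}$.

By (a), the event $|\log\hat Z_T-J(\nu)|\le\delta$ is likely. By Cauchy–Schwarz, its complement contributes $O(N^{(T+2-k)/2})=o(1)$ to the expectation. ∎

### B.2 Proof of Proposition 3.1

**Upper bound.** Fix $q$ and put $\bar Z_t=\mathbb E\hat Z_t$, which is positive and finite by (6). Define

$$
\beta_t=\bar Z_t^{-1}\mathbb E\big[\hat Z_t\beta_N^{(t)}\big],\qquad\nu_t=\bar Z_t^{-1}\mathbb E\big[\hat Z_t\tilde\beta_N^{(t)}\big].
$$

By (6), $\beta_t=\mathsf B_t(\nu_{t-1})$ and $\bar Z_t=\bar Z_{t-1}\mathsf Z_t(\nu_{t-1})$. Induction using (5) and Jensen's inequality shows that these measures have finite second moments. The probability measure

$$
\bar Z_t^{-1}\,\mathbb E\Big[\hat Z_t\sum_{i,j}p_{ij}\,\delta_{(\tilde X_t^i,X_t^j)}\Big]\tag{8}
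$$

has marginals $\nu_t$ and $\beta_t$. It is a martingale coupling, because $\sum_jp_{ij}(X_t^j-\tilde X_t^i)=0$ for each $i$. So $\nu$ is a pooling strategy, and

$$
\ell_N^{\mathrm{ELBO}}(q)\le\log\bar Z_T=J(\nu)\le\ell^\star.\tag{9}
$$

**Choice of strategy.** Take a strategy of value greater than $\ell^\star-\delta/2$. We replace its steps, in the order $t=T-1,\dots,1$, by rules of the form

$$
\nu_t=\mathsf G(\rho_t,\beta_t),\tag{10}
$$

with $\rho_t$ a bounded, compactly supported density.

Suppose the steps after $t$ have been replaced. By Lemma B.1 and the continuity of $\mathsf Z_s$ and $\mathsf B_s$, the total value is continuous in $\nu_t$ for $\Rightarrow$. By Lemma B.2, step $t$ can then be replaced while keeping the value above $\ell^\star-\delta/2$. We obtain a strategy satisfying (10) for all $t<T$, with $J(\nu)>\ell^\star-\delta/2$.

**Choice of proposal.** Use (7) with $r_T=f_T$. For $t<T$, let $r_t$ be the density of $\epsilon_N\xi/2$ with $\xi\sim\rho_t$. For large $N$ it is supported in $\mathcal X$. It is bounded by $C\epsilon_N^{-d}\le Ce^{dN}$, and its moments are bounded uniformly in $N$.

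For bounded $\psi$, the conditional mean of $\rho_N^{(t)}(\psi)$ is within $2\eta\|\psi\|_\infty$ of $\rho_t(\psi)$. By Hoeffding's inequality, $\rho_N^{(t)}$ tracks $\rho_t$.

We show by induction that $\tilde\beta_N^{(t)}$ is tame and tracks $\nu_t$. This is trivial for $t=0$. If it holds at $t-1$, Lemma B.3(a) shows that $\beta_N^{(t)}$ is tame and tracks $\beta_t$. Then (3) and Lemma B.1 show that $\tilde\beta_N^{(t)}$ tracks $\mathsf G(\rho_t,\beta_t)=\nu_t$. It is tame by Jensen's inequality.

By Lemma B.3(b), some fixed $\eta>0$ gives $\ell_N^{\mathrm{ELBO}}(q)>\ell^\star-\delta$ for all large $N$. ∎

### B.3 Rescaled Costs

Corenflos et al. suggest dividing the cost by $S(\alpha_N^{(t)})$, where $S(\alpha)$ is $d$ times the largest coordinate variance of $\alpha$. Part (i) already covers this variant.

For (ii), let $\mathcal X=\mathbb R^d$ and let $\epsilon$ be fixed. Take $r_t$ to be the law of $c_t\xi$, where $\xi\sim\rho_t$ and $c_t=2/(\epsilon S(\rho_t))$. Then $\alpha_N^{(t)}$ tracks this law. The moment inequality of Lemma B.3(a), applied without weights to linear and quadratic functions, shows that $S(\alpha_N^{(t)})$ is likely to be arbitrarily close to $c_t^2S(\rho_t)$. The atoms in (3) are now $2X_t^i/(\epsilon S(\alpha_N^{(t)}))$, so $\rho_N^{(t)}$ again tracks $\rho_t$. The rest of the proof is unchanged.

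## C Proof of Proposition 3.2

If every $h_t$ is convex, Jensen's inequality makes each term of the sum in (2) nonpositive. Hence $\ell^\star=\ell$.

Suppose some $h_t$ is not convex. It is continuous, so there are interior points $x_-,x_+$, with midpoint $x_0$, such that $2h_t(x_0)>h_t(x_-)+h_t(x_+)$. Let $u_-,u_0,u_+$ be the uniform laws on balls of a common small radius around these points. Then $2u_0(h_t)>u_-(h_t)+u_+(h_t)$ and $u_0\preceq(u_-+u_+)/2$.

The density of $\beta^{(t)}$ is bounded below on compact sets. For small $c>0$, the measure

$$
\nu_t=\beta^{(t)}+c(2u_0-u_--u_+)
$$

is therefore a probability measure with $\nu_t\preceq\beta^{(t)}$. Use it at time $t$ and do no pooling at other times. By (2), $J(\nu)>\ell$.

The last claim holds because a bounded convex function on $\mathbb R^d$ is constant. ∎

## D Proof of Proposition 3.3

Fix one of the strategies defining $\ell^\circ$. We construct proposals (7), with $r_T=f_T$, for which $\tilde\beta_N^{(t)}$ tracks $\nu_t$ for every $t<T$. Projection onto $\mathcal X$ preserves tracking and makes tameness automatic. Assume tracking at time $t-1$. By Lemma B.3(a), $\beta_N^{(t)}$ tracks $\beta_t$ for either choice of $r_t$ below.

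**Steps with $\nu_t=\beta_t$.** Take $r_t=f_t$. By Hoeffding's inequality, $\alpha_N^{(t)}$ tracks $\nu_{t-1}f_t$. This measure and $\beta_t$ have positive continuous densities, so (S3) shows that $\tilde\beta_N^{(t)}$ tracks $\beta_t$.

**Steps with $\nu_t$ a point mass.** Let $r_t$ be uniform on the ball $B(0,\varrho_N)$, where $\varrho_N=e^{-2N/\gamma}$. Let $I$ index the particles in this ball. The events $|I|\ge(1-2\eta)N$ and $\hat p_t\ge\mathsf Z_t(\nu_{t-1})/2$ are likely. We work on their intersection, with $\eta\le1/4$.

For $i\in I$ we have $\omega_t^i\le C\varrho_N^d$, and hence $w_t^i\le C\varrho_N$. By (S2),

$$
\max_{i,j\in I}|\tilde X_t^i-\tilde X_t^j|\le Ce^N\varrho_N^\gamma=Ce^{-N}.
$$

Let $z$ be the average of these outputs. By (S1) and Cauchy–Schwarz, $|z|\le\sqrt{2B}$ and $N^{-1}\sum_{i\notin I}|\tilde X_t^i|\le\sqrt{2\eta B}$. The mean condition in (S1) then places $z$ within $C\sqrt\eta+o(1)$ of the mean of $\beta_N^{(t)}$.

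Thus at least $1-2\eta$ of the output mass lies within $C\sqrt\eta+o(1)$ of that mean. Since $\beta_N^{(t)}$ tracks $\beta_t$ on a compact set, $\tilde\beta_N^{(t)}$ tracks $\nu_t$.

Lemma B.3(b) now gives the first inequality. The strategy without pooling gives $\ell^\circ\ge\ell$. By (2), pooling only at time $t$ has value $\ell+\log\{h_t(m_t)/\beta^{(t)}(h_t)\}$, which proves the strictness claim. ∎

## E Proofs of Propositions 3.4 and 3.5

Define the variance lost in one transform by

$$
L=\sum_{i,j}p_{ij}|X^j-\tilde X^i|^2=\beta_N(|x|^2)-\tilde\beta_N(|x|^2).
$$

It bounds the squared 2-Wasserstein distance between $\beta_N$ and $\tilde\beta_N$. Let $D$ be the diameter of the compact set $\mathcal X$, so that $L\le D^2$.

**Lemma E.1.** *Apply (1) with cost $|z^i-X^j|^2$, for arbitrary $z^i\in\mathcal X$, and let $\alpha_N=\frac1N\sum_i\delta_{z^i}$. For all target weights and all $r\in[\epsilon,1]$,*

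$$
L\le Cr^{1-d}\sup_z\alpha_N(B(z,r)),\tag{11}
$$

*where $C$ depends only on $d$ and $D$. Suppose also that the $z^i$ are independent with densities at most $M$, where $M\ge1$ and $N\ge2$. Then, however the target depends on them,*

$$
\mathbb EL\le C\Big\{M\epsilon+\big(M^{d-1}\log N/N\big)^{1/d}\Big\}.\tag{12}
$$

*Proof.* There are $c_j\ge0$ such that $Np_{ij}=\pi_{z^i}(j)$, where $\pi_z(j)\propto c_je^{2\langle z,X^j\rangle/\epsilon}$ for $z\in\mathbb R^d$. Let $m(z)$ and $\Sigma(z)$ be the mean and covariance of $X^j$ under $\pi_z$. Then

$$
\tilde X^i=m(z^i),\qquad\nabla m=\tfrac2\epsilon\Sigma,\qquad L=\alpha_N(\operatorname{tr}\Sigma).\tag{13}
$$

If $|z-z'|\le\epsilon/2$, then $\pi_{z'}\ge e^{-D}\pi_z$. A variance is a minimum of mean squared deviations, so for every vector $u$,

$$
u^\top\Sigma(z')u\ge e^{-D}u^\top\Sigma(z)u.\tag{14}
$$

For a unit vector $u$, integrating (13) along a ray gives

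$$
\langle m(z+ru)-m(z),u\rangle\ge e^{-D}u^\top\Sigma(z)u.
$$

Integrating over $u$ and applying the divergence theorem yields

$$
\int_{B(z,r)}\operatorname{div}m\ \ge\ c\,r^{d-1}\operatorname{tr}\Sigma(z).
$$

Now average over $z\sim\alpha_N$. Since $\operatorname{div}m\ge0$,

$$
c\,r^{d-1}L\le\sup_z\alpha_N(B(z,r))\int_{B(0,D+1)}\operatorname{div}m.
$$

The last integral is at most $C$, by the divergence theorem and $|m|\le D$. This proves (11).

For (12), let $K=\max_i\#\{j:|z^j-z^i|\le2r\}$. Every ball of radius $r$ contains at most $K$ of the points. Bounding the maximum by a sum and conditioning on $z^i$ gives $\mathbb Ee^K\le eN\exp(CNMr^d)$. Hence $\mathbb EK\le C(\log N+NMr^d)$.

Choose $r=\max\{\epsilon,(\log N/(MN))^{1/d}\}$. Then (11) gives $\mathbb EL\le CMr$, which implies (12). ∎

The lemma also shows that the DET with $e^{-N}\le\epsilon_N\to0$ is symmetric. Condition (S1) is immediate, and (S2) follows from (13). Under the hypotheses of (S3), inequality (11) gives $\limsup_NL\le Cr$ for every fixed $r\in(0,1]$, so $L\to0$.

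**Reduction to the variance loss.** Let $I_t=\int g_{t+1}h_{t+1}\,dx$. Assumption A.2 gives $h_t\ge\Delta I_t$ and $\|\nabla^2h_t\|\le HI_t$. Expand $h_t$ to second order under the martingale coupling (8). The linear term has mean zero, so

$$
\frac{\nu_t(h_t)}{\beta_t(h_t)}\le1+\frac H{2\Delta}\,\frac{\mathbb E[\hat Z_tL_t]}{\bar Z_t},
$$

where $L_t$ is the variance loss at time $t$. By (2) and (9),

$$
\ell_N^{\mathrm{ELBO}}(q)\le\ell+\frac H{2\Delta}\sum_{t<T}\frac{\mathbb E[\hat Z_tL_t]}{\bar Z_t}.\tag{15}
$$

**Proof of Proposition 3.4.** The bound $CT$ follows from (15) and $L_t\le D^2$. For the other bound, a change of measure gives

$$
\mathbb E[\omega_t^iL_t|\mathcal F_{t-1}]\le\Delta^{-1}\mathbb E^{(i)}[L_t|\mathcal F_{t-1}].
$$

Here $\mathbb E^{(i)}$ draws particle $i$ from $f_t$ instead of $q_t$, and $L_t$ remains the same function of the particles. Under this law the particles are still conditionally independent, with densities at most $M$. So (12) applies. Average over $i$, use $\bar Z_t\ge\Delta\bar Z_{t-1}$, and substitute in (15). ∎

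**Proof of Proposition 3.5.** Take $r=\max\{\epsilon,N^{-1/d}\}$. By a volume argument, a ball of radius $r$ contains at most $CNr^d$ anchors. Thus (11) gives $L_t\le Cr$ for every input, and (15) proves the inequality.

If $\epsilon_N\to0$, then $L_t\to0$ uniformly. With $q_t=f_t$, induction using Lemma B.3(a) shows that $\tilde\beta_N^{(t)}$ tracks the exact filter. Lemma B.3(b) then gives $\ell_N^{\mathrm{ELBO}}(f)\to\ell$. ∎

## F Proof of Proposition 4.1

**Properties of the model.** Write $\langle\cdot\rangle$ for the uniform average on $[-1,1]$. Direct integration gives

$$
\langle a\rangle=\langle b\rangle=\langle ab\rangle=\langle ab^2\rangle=0,\qquad\kappa:=\langle b^2\rangle=\tfrac8{105}.
$$

For any $\nu$, the density $\nu f_t$ is $\frac12(1+sb)$, where $s=\nu(a)$ for $t\ge2$ and $s=0$ for $t=1$. Hence

$$
\mathsf Z_t(\nu)=\tfrac12(1+\kappa sy_t),\qquad\mathsf B_t(\nu)(a)=0.\tag{16}
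$$

The exact filter therefore has $s=0$ at all times, and $\ell=-T\log2$.

Since $|a|\le\frac23$ and $|b|\le\frac25$, we have $f_t\in[\frac{11}{30},\frac{19}{30}]$ and $g_t\in[\frac3{10},\frac7{10}]$. With (16), this bounds the density of $\mathsf B_t(\nu)$ by $1$.

The distribution function of $\frac12(1+sb)$ has derivative in $s$ of size at most $\frac18$, so its quantiles are $\frac38$-Lipschitz in $s$. As $a$ is 2-Lipschitz, $f$ contracts the 1- and 2-Wasserstein distances by a factor $\frac34$. Each $g_t$ is 1-Lipschitz. The monotone maps from predictive to filtering laws are uniformly Lipschitz, because these densities are bounded above and below. Together with compactness, these are the four assumptions of Corenflos et al.

**Upper bound.** This follows from Proposition 3.4, since $\log N/N\le N^{-1/2}\le\lambda$.

**The proposal.** Put $\tau=\max\{1/M,\epsilon\}$, so that $\epsilon=\lambda\tau$ and $\tau\le1/C_0$. Call a time $t<T$ *active* if $y_{t+1}=-1$. Take $q_t=\frac12f_t+\frac12\mathrm{Unif}[0,\tau]$ at active times and $q_t=f_t$ otherwise. Then $q\in\mathcal Q_M$, and all weights lie in $[\epsilon/10,2]$.

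Write $Z=\mathsf Z_t(\tilde\beta_N^{(t-1)})$ and $\bar\beta=\mathsf B_t(\tilde\beta_N^{(t-1)})$. For $|\psi|\le1$,

$$
Z\big\{\beta_N^{(t)}(\psi)-\bar\beta(\psi)\big\}=\big\{\hat p_t\beta_N^{(t)}(\psi)-Z\bar\beta(\psi)\big\}+\beta_N^{(t)}(\psi)(Z-\hat p_t).
$$

Using (6), conditional independence and the bounded weights, we obtain

$$
\mathbb E\big[|\beta_N^{(t)}(\psi)-\bar\beta(\psi)|^2\,\big|\,\mathcal F_{t-1}\big]\le C/N.\tag{17}
$$

Next apply the inequality $\log u\ge(u-1)-(u-1)^2+\mathbf 1_{u<1/2}\log u$ to $u=\hat p_t/Z$. This variable has conditional mean $1$ and conditional variance at most $C/N$. It is below $\frac12$ with probability at most $e^{-cN}$, and it is always at least $e^{-N}/10$. Therefore

$$
\mathbb E[\log\hat p_t|\mathcal F_{t-1}]\ge\log Z-C/N.\tag{18}
$$

**Variance loss at active times.** Split $[0,\tau]$ into $n=\lceil2/\lambda\rceil\le3/\lambda$ equal intervals, each of length at most $\epsilon/2$. Also split $[-1,1]$ into 64 equal cells. Consider two events.

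1. Every interval contains at least $N/(4n)$ particles. Each particle lands in a given interval with probability at least $1/(2n)$. By Chebyshev's inequality and a union bound, this event fails with probability at most $8n^2/N$.
2. Every cell has $\beta_N^{(t)}$-mass at most $\frac1{16}$. Since $\bar\beta$ has density at most $1$, inequality (17) shows that this fails with probability at most $C/N$.

For large $C_0$, both events hold with probability at least $\frac12$. On their intersection, (13) and (14) with $D=2$ give

$$
L_t\ge\frac{e^{-2}}{4n}\{m(\tau)-m(0)\}.
$$

If $m(\tau)-m(0)>\frac1{96}$, this is at least $c\lambda$.

Otherwise, consider the rows with $X_t^i\in[0,\tau]$. They carry mass at least $\frac14$, and their outputs lie in an interval of length $\frac1{96}$. The $\frac1{96}$-neighbourhood of this interval meets at most two cells, so it has target mass at most $\frac18$. At least $\frac18$ of the mass of the plan therefore has $|X_t^j-\tilde X_t^i|\ge\frac1{96}$, and $L_t\ge96^{-2}/8$.

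In both cases $L_t\ge c\lambda$. Hence $\mathbb EL_t\ge c\lambda$ at active times. At other times, (12) gives $\mathbb EL_t\le C(\epsilon+N^{-1/2})$.

**Conclusion.** We have $\tilde\beta_N^{(t)}(a)=\beta_N^{(t)}(a)-L_t$. By (16) and (17), $\mathbb E|\beta_N^{(t)}(a)|\le CN^{-1/2}$. The function $\log(1+u)$ is 2-Lipschitz on $[-\frac12,\frac12]$, so (16) and (18) yield

$$
\mathbb E\log(2\hat p_{t+1})\ge\mathbb E\log(1-\kappa y_{t+1}L_t)-CN^{-1/2}.
$$

The right side is at least $c\lambda-CN^{-1/2}$ at active times, and at least $-C(\epsilon+N^{-1/2})$ otherwise. Also $\mathbb E\log(2\hat p_1)\ge-C/N$. There are at least $T/3$ active times, so

$$
\ell_N^{\mathrm{ELBO}}(q)-\ell\ \ge\ \tfrac c3T\lambda-CT\big(\epsilon+N^{-1/2}\big)\ \ge\ T\lambda\Big(\tfrac c3-\tfrac C{C_0}-\tfrac C{\sqrt{C_0}}\Big).
$$

The constants $c$ and $C$ do not depend on $C_0$, so taking $C_0$ large completes the proof. ∎
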